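\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\setenumerate{label=(\alph*),topsep=0.3em,itemsep=0.1em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\BB}{\mathbb B}
\newcommand{\Fo}{\mathbf F}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Ro}{\mathbf R}
\newcommand{\To}{\mathbf T}
\newcommand{\Qo}{\mathbf Q}
\newcommand{\Uo}{\mathbf U}
\newcommand{\pr}{\mathbf P}
\newcommand{\one}{\mathbf 1}
\newcommand{\stab}{\mathcal S}
\newcommand{\res}{\mathcal D}
\newcommand{\al}{\alpha}
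\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Optimal worst-case rates of stability and data consistency\\ for saturated inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-consistent networks are meant to remain stable and to fit the measurements on signals unlike their training data. We determine how far both aims can be met on the unit ball of a Hilbert space, in the worst case over the forward operator. Suppose that noise of size $\delta$ may change the reconstruction by $\mathcal O(\delta^s)$, where $0<s<1$. For linear problems the optimal data residual is of order $\delta^{1-s}$. For a bounded linear operator followed by a saturation we prove that the optimal exponent is $\max\{1-2s,(1-s)/2\}$. If the saturation is replaced by the projection on an arbitrary closed convex set, it is $(1-s)/2$. Thus the best common rate of stability and consistency drops from $\delta^{1/2}$ to $\delta^{1/3}$. The rates are attained by convergent regularization methods built on any Lipschitz network with values in the ball. The lower bounds hold for all reconstruction maps, continuous or not, and use exact data only. The extremal saturated operator is constructed on Gaussian space, and its analysis combines hypercontractivity with concentration of measure.
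\end{abstract}

\section{Introduction}
Let $\XX$ and $\YY$ be real Hilbert spaces, let $\Ao\colon\XX\to\YY$ be linear with $\norm{\Ao}\le1$, and let $\pr_C$ be the metric projection on a nonempty closed convex set $C\subseteq\YY$. We consider the problem
\begin{equation}\label{eq:ip}
\text{Recover $x\in\BB$ from $y^\delta$, where }\norm{y^\delta-\Fo(x)}\le\delta\text{ and }\Fo\coloneqq\pr_C\circ\Ao\,.
\end{equation}
Here $\BB$ is the closed unit ball of $\XX$. The choice $C=\YY$ gives linear problems. We call $\Fo$ \emph{saturated} if $\YY=L^2(\Omega)$ and $C=\{v\mid v\le M\}$ for a measurable $M\ge0$, so that $\Fo(x)=\min\{\Ao x,M\}$ pointwise.

In general, no method has a reconstruction error that tends to zero uniformly on $\BB$. Two weaker properties can hold uniformly. The reconstruction can be insensitive to the noise (stability), and it can reproduce the data (consistency). We ask at which rates they can hold together.

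\subsection*{Background}
Null space networks \cite{SAH} improve a classical reconstruction for a linear problem without changing its data. Boink, Haltmeier, Holman and Schwab \cite{BHHS} extended this idea to nonlinear problems. Their examples, a saturation and a saturated Radon transform, are of the form \eqref{eq:ip}. Their theory transfers convergence rates from a source set to its image under a Lipschitz data-consistent network. With Tikhonov regularization the rate is $\delta^{1/2}$ \cite[Corollary 3.6]{BHHS}. For Lipschitz $\Fo$ this implies stability and consistency at rate $\delta^{1/2}$ on the transformed source set. The main benefit seen in their experiments, however, concerns modified test signals. This raises the question of what can be guaranteed outside such a set.

For linear problems, residual rates on bounded sets are classical \cite{EHN}. They are studied for learned methods, under the name of data-proximity rates, in \cite{FGH}; see also \cite{HH}. For saturated frame measurements, stability estimates are known when the unsaturated measurements determine the signal \cite{AFGJR,FH,AFRT}. Such estimates depend on the conditioning of the problem. In learning theory, the convex matching loss of \cite{AHW} leads to square-root error bounds for monotone nonlinearities that do not depend on conditioning \cite{GGKS}. Lower bounds that trade stability against the reconstruction error are given in \cite{GAHA}. They compare two signals with nearby data and do not constrain the residual, since one reconstruction fits both data sets. We know of no earlier bound relating stability and consistency for \eqref{eq:ip} that goes beyond the obstruction already present in the linear case.

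\subsection*{Optimal rates for nonlinear problems}
We say that a family of maps $\Ro^\delta\colon\YY\to\XX$ \emph{has rates $(s,\rho)$} if
\[
\norm{\Ro^\delta(y^\delta)-\Ro^\delta(\Fo(x))}=\mathcal O(\delta^s)
\quad\text{and}\quad
\norm{\Fo(\Ro^\delta(y^\delta))-\Fo(x)}=\mathcal O(\delta^\rho)
\]
uniformly over all $x$ and $y^\delta$ in \eqref{eq:ip}. The first estimate is the stability condition (R2) of \cite[Assumption 3.3]{BHHS}, with the source set replaced by $\BB$.

\begin{theorem}[Optimal rates]\label{thm:main}
Let $0<s<1$ and $\rho>0$, and fix one of the following classes. Every operator in the class admits a family with rates $(s,\rho)$ if and only if $\rho\le\rho^*(s)$.
\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Class & $\Fo(x)$ & $\rho^*(s)$\\
\midrule
linear & $\Ao x$ & $1-s$\\
saturated & $\min\{\Ao x,M\}$ & $\max\{1-2s,\,(1-s)/2\}$\\
general projection & $\pr_C(\Ao x)$ & $(1-s)/2$\\
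\bottomrule
\end{tabular}
\end{center}
In each class a single operator excludes all pairs with $\rho>\rho^*(s)$.
\end{theorem}

The first line is elementary and is listed for comparison. It shows that for linear problems the rates $(1/2,1/2)$ extend from source sets to the whole ball. For saturated problems this is false in general, for every first step, architecture and training procedure. The best common exponent is $1/3$, and stability at rate $\delta^{1/2}$ allows only the residual $\delta^{1/4}$. Likewise, reaching the residual $r$ can require a Lipschitz constant $r^{-2+o(1)}$, whereas $r^{-1}$ suffices for linear problems (Corollary~\ref{cor:lip}).

The upper bounds apply to both examples of \cite{BHHS}. The lower bounds concern the worst case in each class. They are proved for specially constructed infinite dimensional operators, and we do not claim them for the Radon transform.

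\subsection*{Outline}
In Section~\ref{sec:upper} we construct convergent regularization methods with the rates of Theorem~\ref{thm:main} and settle the linear case. Section~\ref{sec:sat} contains the main result, the lower bound for saturated operators. Section~\ref{sec:conv} gives the lower bound for general projections. The paper ends with a short summary.

\section{Stable and data-consistent regularization}\label{sec:upper}
Throughout, $\Fo$ is as in \eqref{eq:ip} and $0<\delta\le1$.

\subsection{Stability, consistency and learned right inverses}
\begin{definition}[Stability and consistency errors]
For any map $\Ro\colon\YY\to\XX$ we set
\begin{align*}
\stab(\Ro,\delta)&\coloneqq\sup\{\norm{\Ro(y^\delta)-\Ro\Fo(x)}\mid x\in\BB\wedge\norm{y^\delta-\Fo(x)}\le\delta\}\,,\\
\res(\Ro,\delta)&\coloneqq\sup\{\norm{\Fo\Ro(y^\delta)-\Fo(x)}\mid x\in\BB\wedge\norm{y^\delta-\Fo(x)}\le\delta\}\,.
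\end{align*}
We write $\res(\Ro,0)$ for the second supremum restricted to exact data $y^\delta=\Fo(x)$.
\end{definition}

If $y$ and $y'$ are joined by a curve of length $l$ in $\Fo(\BB)$, then subdividing the curve gives
\begin{equation}\label{eq:chain}
\norm{\Ro(y)-\Ro(y')}\le(1+l/\delta)\,\stab(\Ro,\delta)\,.
\end{equation}

Let $\Uo\colon\YY\to\BB$ be $L$-Lipschitz. One may think of a trained two-step network without any data consistency. For $y\in\Fo(\BB)$ the solution set
\begin{equation}\label{eq:fibre}
\Fo^{-1}(y)=\{z\in\XX\mid\forall v\in C\colon\inner{\Ao z-y}{v-y}\le0\}
\end{equation}
is nonempty, closed and convex.

\begin{definition}[Learned right inverse]
For $y\in\Fo(\BB)$ let $\Ro^0(y)$ be the projection of $\Uo(y)$ on $\Fo^{-1}(y)$. A family $(\Ro^\delta)_{\delta>0}$ \emph{regularizes} $\Ro^0$ if $\Ro^{\delta_n}(y_n)\to\Ro^0(y)$ whenever $y\in\Fo(\BB)$ and $\norm{y_n-y}\le\delta_n\to0$.
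\end{definition}

Note that $\norm{\Ro^0(y)}\le3$. For $\Uo=0$ we obtain minimum norm solutions. For $\Ao=\operatorname{Id}$ we obtain the normal cone network of \cite[Section 4.1]{BHHS}. That network need not be continuous, as $\Fo(x)=\min\{x,0\}$ on $\R$ with $\Uo=1$ shows. We therefore use the following standard criterion in place of a Lipschitz assumption.

\begin{lemma}[Convergence criterion]\label{lem:conv}
Let $y\in\Fo(\BB)$. If $\Fo(z_n)\to y$ and $\limsup\norm{z_n-\Uo(y)}\le\norm{\Ro^0(y)-\Uo(y)}$, then $z_n\to\Ro^0(y)$.
\end{lemma}

\begin{proof}
The sequence is bounded. We can pass to the limit in $\inner{\Ao z_n-\Fo(z_n)}{v-\Fo(z_n)}\le0$, $v\in C$, along any weakly convergent subsequence. By \eqref{eq:fibre}, each weak cluster point is a solution. It is no farther from $\Uo(y)$ than $\Ro^0(y)$, and so equals $\Ro^0(y)$. Hence $z_n-\Uo(y)$ converges weakly and its norm converges to the norm of the limit. This gives strong convergence.
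\end{proof}

\subsection{Rates for general projections}
We define $\Ro_\al(y)$ as the solution $z$ of
\begin{equation}\label{eq:lav}
\Ao^*(\Fo(z)-y)+\al\,(z-\Uo(y))=0\,.
\end{equation}
This is Lavrentiev regularization \cite{AR} applied to the gradient of the matching loss \cite{AHW}. Since $\pr_C$ is firmly nonexpansive,
\begin{equation}\label{eq:firm}
\inner{\Fo(z)-\Fo(z')}{\Ao(z-z')}\ge\norm{\Fo(z)-\Fo(z')}^2\,.
\end{equation}
Thus $\Ao^*\Fo+\al\operatorname{Id}$ is Lipschitz and $\al$-strongly monotone. Consequently \eqref{eq:lav} has a unique solution, and $\Ro_\al$ is $(L+1/\al)$-Lipschitz.

\begin{theorem}[Upper bound for projections]\label{thm:up1}
Let $0<s<1$ and $\Ro^\delta\coloneqq\Ro_\al$ with $\al=\delta^{1-s}$. This family has rates $(s,(1-s)/2)$ and regularizes $\Ro^0$. Its reconstruction error over $\{x\in\BB\mid\Uo\Fo(x)=x\}$ is $\mathcal O(\delta^s)$.
\end{theorem}

\begin{proof}
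The Lipschitz bound gives $\stab(\Ro^\delta,\delta)\le L\delta+\delta^s$. Let $y\in\Fo(\BB)$ and $\norm{y^\delta-y}\le\delta$. Put $x^\dagger=\Ro^0(y)$, $u=\Uo(y^\delta)$, $z=\Ro_\al(y^\delta)$ and $h=z-x^\dagger$. Testing \eqref{eq:lav} with $h$ and using \eqref{eq:firm} yields $\norm{\Fo(z)-y}^2+\al\inner{z-u}{h}\le\delta\norm h$. Since $2\inner{z-u}{h}=\norm{z-u}^2+\norm h^2-\norm{x^\dagger-u}^2$, we obtain
\begin{equation}\label{eq:energy}
\frac2\al\norm{\Fo(z)-y}^2+\norm{z-u}^2\le\norm{x^\dagger-u}^2+\frac{\delta^2}{\al^2}\le17\,.
\end{equation}
This gives the residual rate and the hypotheses of Lemma~\ref{lem:conv}. If $\Uo\Fo(x)=x$, then $\Ro_\al\Fo(x)=x$, so the last claim follows from stability.
\end{proof}

\begin{example}[Linear problems]\label{ex:lin}
For $C=\YY$, equation \eqref{eq:lav} is Tikhonov regularization. The usual spectral estimates \cite{EHN} show that $\Ro_\al$ is $(L+1/(2\sqrt\al))$-Lipschitz and $\res(\Ro_\al,\delta)\le\sqrt\al+\delta$. The choice $\al=\delta^{2-2s}$ gives the rates $(s,1-s)$.

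Conversely, let $\Ao b_j=2^{-j}b_j$ for an orthonormal basis $(b_j)_{j\ge0}$, and let $\res(\Ro,0)\le r<1/8$. Choose $j$ with $4r<2^{-j}\le8r$. The $j$-th coordinates of $\Ro(0)$ and $\Ro(\Ao b_j)$ differ by at least $1/2$. By \eqref{eq:chain} we have $1/2\le(1+8r/\delta)\stab(\Ro,\delta)$. This excludes $\rho>1-s$.
\end{example}

\subsection{Rates for saturation}
A saturated operator has one further property. Let $\bar x$ be the mean of $x_1,\dots,x_k$. At almost every point, $\Fo(\bar x)$ lies between the smallest and the largest of the values $\Fo(x_i)$. Hence
\begin{equation}\label{eq:between}
\forall y\in\YY\colon\quad\norm{\Fo(\bar x)-y}^2\le\sum_{i=1}^k\norm{\Fo(x_i)-y}^2\,.
\end{equation}
We combine this with Maurey's sampling argument \cite{Pisier}. The distribution to be sampled comes from a convex relaxation, in the spirit of convex-analytic proofs of Kirszbraun's theorem \cite{RS}.

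\begin{theorem}[Upper bound for saturation]\label{thm:up2}
Let $\Fo$ be saturated and $0<s<1/2$. There is a family of possibly discontinuous maps that has rates $(s,1-2s)$ and regularizes $\Ro^0$. Its reconstruction error over $\{x\in\BB\mid\Uo\Fo(x)=x\}$ is $\mathcal O(\delta^s)$.
\end{theorem}

\begin{proof}
Put $\al=\delta^{1-s}$ and $k=\lceil\delta^{-2s}\rceil$. Let $\mathcal K\subseteq\XX\times\YY\times\R$ be the closed convex hull of the points $(x,\Fo(x),\norm{\Fo(x)}^2)$ with $\norm x\le3$. It is weakly compact. For $y\in\YY$ define
\[
V_y(z,v,t)\coloneqq t-2\inner vy+\norm y^2\,,\qquad
J_y\coloneqq V_y+\norm{v-y}^2+\al^2\norm{z-\Uo(y)}^2\,.
\]
At a convex combination with weights $\mu_i$ we have $V_y=\sum_i\mu_i\norm{\Fo(x_i)-y}^2$. So $V_y\ge0$ on $\mathcal K$. Choose a minimizer of $J_y$ on $\mathcal K$. Denote its first component by $z(y)$ and the value of $V_y$ there by $V(y)$.

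Write $\Delta$ for differences between the quantities belonging to two data. Adding the two optimality conditions gives
\[
\norm{\Delta v}^2+\al^2\norm{\Delta z}^2\le2\inner{\Delta y}{\Delta v}+\al^2\inner{\Delta\Uo}{\Delta z}\,.
\]
Hence $\al^2\norm{\Delta z}^2\le\norm{\Delta y}^2+\al^2L\norm{\Delta y}\norm{\Delta z}$, and $z(\cdot)$ is $(L+1/\al)$-Lipschitz.

By the definition of $\mathcal K$, there is a finitely supported probability measure on $3\BB$ whose mean is within $k^{-1/2}$ of $z(y)$, and under which $\norm{\Fo(\cdot)-y}^2$ has expectation at most $V(y)+\al^2$. Let $\bar x$ be the mean of $k$ independent samples. Then $\mathbb E\norm{\bar x-z(y)}^2\le10/k$, and $\mathbb E\norm{\Fo(\bar x)-y}^2\le k(V(y)+\al^2)$ by \eqref{eq:between}. Therefore some realization, which we call $\Ro^\delta(y)$, satisfies
\begin{equation}\label{eq:sample}
\norm{\Ro^\delta(y)-z(y)}^2\le20/k\,,\qquad
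\norm{\Fo\Ro^\delta(y)-y}^2\le2k\,(V(y)+\al^2)\,.
\end{equation}
The first bound gives $\stab(\Ro^\delta,\delta)=\mathcal O(\delta^s)$.

Now let $y,y^\delta,x^\dagger,u$ be as in the previous proof. Comparing the minimizer of $J_{y^\delta}$ with $(x^\dagger,y,\norm y^2)\in\mathcal K$ yields
\[
V(y^\delta)+\al^2\norm{z(y^\delta)-u}^2\le2\delta^2+\al^2\norm{x^\dagger-u}^2\le18\al^2\,.
\]
With \eqref{eq:sample} this gives $\res(\Ro^\delta,\delta)=\mathcal O(\delta^{1-2s})$ and the hypotheses of Lemma~\ref{lem:conv}. Finally, if $\Uo\Fo(x)=x$, then the minimum of $J_{\Fo(x)}$ is zero. So $z(\Fo(x))=x$, and the last claim follows.
\end{proof}

Theorem~\ref{thm:up2} improves on Theorem~\ref{thm:up1} exactly when $s<1/3$.

\section{Lower bound for saturation}\label{sec:sat}
We now show that the better of these two rates is optimal.

\begin{theorem}[Lower bound for saturation]\label{thm:low1}
For every constant $M\ge0$ there are a separable Hilbert space $\XX$ and a linear map $\Ao\colon\XX\to L^2(0,1)$ with $\norm\Ao\le1$ such that $\Fo(x)=\min\{\Ao x,M\}$ has the following property. Let $0<s<1$, $\rho>\max\{1-2s,(1-s)/2\}$ and $K>0$. Then, for every sufficiently small $\delta$, no map $\Ro$ satisfies both $\stab(\Ro,\delta)\le K\delta^s$ and $\res(\Ro,0)\le K\delta^\rho$.
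\end{theorem}

The idea is as follows. The data describe $N$ cells. One is saturated, and the others lie slightly below the saturation level. The data also prescribe the total mass that was cut off. A consistent reconstruction has to put a substantial part of this mass on a few cells. A stable reconstruction cannot favour the saturated cell, because a small change of the data saturates a different one. It cannot favour any of the other cells either, because we let them be permuted by a rotation group of very high dimension.

\subsection{The forward operator}
Let $\gamma$ be the standard Gaussian product measure on $\R^{\mathbb N}$. In this section $\norm\cdot$ and $\norm\cdot_1$ denote the norms of $L^2(\gamma)$ and $L^1(\gamma)$. For $0<a<1$ put $\beta=(1-a)/(1+a)$ and consider the Ornstein--Uhlenbeck operator
\[
\To f(\omega)\coloneqq\int f\bigl(\beta\omega+\sqrt{1-\beta^2}\,\xi\bigr)\,d\gamma(\xi)\,.
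\]
It is self-adjoint with spectrum in $[0,1]$, and it preserves nonnegativity and integrals. It commutes with orthogonal changes of finitely many coordinates, and it is compact on the functions of any fixed finite set of coordinates. Nelson's hypercontractive inequality \cite{Nelson} states that $\inner f{\To f}\le\norm f_{L^{1+\beta}}^2$; see also \cite[Chapter 11]{OD}. By H\"older's inequality,
\begin{equation}\label{eq:hyper}
\inner f{\To f}\le\norm f_1^{2a}\,\norm f^{2-2a}\le\gamma(\{f\ne0\})^a\,\norm f^2\,.
\end{equation}
This consequence is known as small-set expansion \cite{OD}.

For $0<c<1$ define $\Ao_{a,c}\colon L^2(\gamma)^2\to L^2(\gamma)^6$ and $\Fo_{a,c}$ by
\begin{equation}\label{eq:block}
\Ao_{a,c}(d,e)\coloneqq\tfrac13\bigl(d,\,-d,\,e-d,\,\To e-ce,\,{\textstyle\int}e\,d\gamma,\,-{\textstyle\int}e\,d\gamma\bigr)\,,\qquad
\Fo_{a,c}\coloneqq\min\{\Ao_{a,c}(\cdot),0\}\,.
\end{equation}
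The last two entries are constant functions, and $\norm{\Ao_{a,c}}\le1$. If
\begin{equation}\label{eq:exact}
d\ge0\,,\qquad e\ge0\,,\qquad de=0\,,\qquad\To e\ge ce\,,\qquad{\textstyle\int}e\,d\gamma=\sigma\,,
\end{equation}
then $\Fo_{a,c}(d,e)=y(d)\coloneqq\frac13(0,-d,-d,0,0,-\sigma)$. For fixed $\sigma$ we have $\norm{y(d)-y(d')}\le\norm{d-d'}$.

\begin{proposition}[One block]\label{prop:block}
Let $0<\kappa\le1/4$ and $a=\kappa^2/8$. For every sufficiently small $p>0$ there is a rational $c\in(0,1)$ such that the following holds. Let
\[
0<\eta\le p^\kappa\,,\qquad r\coloneqq p^{4\kappa}\min\{\sqrt p,\,p/\eta\}\,,\qquad
\YY_0\coloneqq\{\Fo_{a,c}(x)\mid\norm x\le2\}\,.
\]
Then no map $\Ro\colon\YY_0\to L^2(\gamma)^2$ satisfies both of the following conditions.
\begin{enumerate}[label=\upshape(B\arabic*),leftmargin=3em]
\item\label{b1} $\norm{\Fo_{a,c}\Ro(y)-y}\le r$ for all $y\in\YY_0$.
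\item\label{b2} $\norm{\Ro(y)-\Ro(y')}\le\eta$ for all $y,y'\in\YY_0$ with $\norm{y-y'}\le p\eta$.
\end{enumerate}
\end{proposition}

The proof occupies the next three subsections. We fix $\kappa$ and let $p\to0$. All $o(1)$ and $\mathcal O$ terms are uniform in the remaining quantities, including $\eta$ and $\Ro$.

\subsection{A family of exact data}
Define $\tau>0$ by $p=\exp(-\tau^2/2)$ and put $N=\lceil p^{-1+2\kappa}\rceil$. For $j=1,\dots,N$ consider the cells
\[
E_j\coloneqq\{\omega\mid\omega_j\in[\tau,\tau+1]\text{ and }\omega_i\le(1-\kappa)\tau\text{ for all }i\le N,\ i\ne j\}\,.
\]
They are disjoint and $\gamma(E_j)\le p$. Let $E$ be their union. We identify an indicator function with the corresponding multiplication operator.

\begin{lemma}[Properties of the cells]\label{lem:cells}\leavevmode
\begin{enumerate}
\item\label{c1} The norm of $\one_E\To\one_E$ on $L^1(\gamma)$ is at most $p^{a+o(1)}$.
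\item\label{c2} If $Z\subseteq E$ and $\gamma(Z\cap E_j)\le p^{1+2\kappa}$ for all $j$, then the norm of $\one_Z\To\one_Z$ on $L^2(\gamma)$ is at most $p^{a+2a\kappa}+p$.
\item\label{c3} There are a rational $c=p^{a+o(1)}$ and a function $\phi\ge0$, vanishing outside $E_1$, with $\norm\phi=1$ and $\To\phi\ge c\phi$. Its mass $\sigma\coloneqq\norm\phi_1$ satisfies $p^{1/2+o(1)}\le\sigma\le\sqrt p$.
\end{enumerate}
\end{lemma}

\begin{proof}
In one coordinate, the transition density of $\To$ between $u,v\in[\tau,\tau+1]$ is
\begin{equation}\label{eq:density}
\frac1{\sqrt{2\pi(1-\beta^2)}}\exp\Bigl(-\frac{(v-\beta u)^2}{2(1-\beta^2)}\Bigr)=\exp\Bigl(-\frac{a\tau^2}2+\mathcal O(\tau)\Bigr)=p^{a+o(1)}\,.
\end{equation}
Hence $\To\one_{E_i}\le p^{a+o(1)}$ on $E_i$. If $\omega\in E_i$ and $j\ne i$, then $\beta\omega_j\le(1-\kappa)\tau$. Since $1-\beta^2\le4a=\kappa^2/2$, the Gaussian tail bound gives
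\[
\To\one_{E_j}(\omega)\le\exp\Bigl(-\frac{\kappa^2\tau^2}{2(1-\beta^2)}\Bigr)\le p^2\,.
\]
So the operator $\sum_{i\ne j}\one_{E_i}\To\one_{E_j}$ has norm at most $Np^2\le p$ on $L^\infty$. By symmetry and interpolation, the same bound holds on $L^1$ and $L^2$. For the diagonal blocks we use symmetry and the bound on $\To\one_{E_i}$ to get \ref{c1}, and \eqref{eq:hyper} to get \ref{c2}.

For \ref{c3}, let $\lambda$ be the largest eigenvalue of $\one_{E_1}\To\one_{E_1}$ on functions of the first $N$ coordinates. Taking absolute values does not decrease the Rayleigh quotient, so there is a normalized eigenfunction $\phi\ge0$. By the above, $\lambda\le p^{a+o(1)}$. On the other hand, independence of the coordinates, \eqref{eq:density} and a union bound give
\[
\lambda\ge\frac{\inner{\one_{E_1}}{\To\one_{E_1}}}{\gamma(E_1)}\ge p^{a+o(1)}\bigl(1-2Np^{(1-\kappa)^2}\bigr)=p^{a+o(1)}\,.
\]
We have $\To\phi=\lambda\phi$ on $E_1$ and $\To\phi\ge0$ elsewhere. Any rational $c\in[\lambda/2,\lambda]$ is therefore suitable. Finally, $\sigma\le\sqrt p$ by the Cauchy--Schwarz inequality, and $\sigma\ge\lambda^{1/(2a)}$ by \eqref{eq:hyper}.
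\end{proof}

From now on $c$ and $\sigma$ are these numbers. For $n>N$ and $\theta\in\mathrm{SO}(n)$, let $E_j(\theta)$ be the cells defined in the rotated coordinates $\theta(\omega_1,\dots,\omega_n)^{\mathsf T}$. Lemma~\ref{lem:cells} holds for them as well, and each of them carries a rotated copy of $\phi$. Define
\[
d_\theta\coloneqq\begin{cases}0&\text{on }E_1(\theta)\,,\\ p^{1/2+\kappa}&\text{on }E_2(\theta)\cup\dots\cup E_N(\theta)\,,\\ 1&\text{elsewhere}\,.\end{cases}
\]
Together with the copy of $\phi$ on $E_1(\theta)$, this function satisfies \eqref{eq:exact}. Hence $y(d_\theta)\in\YY_0$.

Assume that $\Ro$ satisfies \ref{b1} and \ref{b2}. Let $e_\theta$ be the second component of $\Ro(y(d_\theta))$, and define $m(\theta)\in\R^N$ by
\[
m_j(\theta)\coloneqq p^{-1/2}\int_{E_j(\theta)}|e_\theta|\,d\gamma\,.
\]

\subsection{Consistent reconstructions are concentrated}
\begin{lemma}[Concentration on few cells]\label{lem:few}
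For small $p$ and all $n$ and $\theta$ we have $\norm{e_\theta}\le p^{-\kappa}$ and $\sum_jm_j(\theta)\le2$. Moreover, there is $H\subseteq\{2,\dots,N\}$ with
\begin{equation}\label{eq:few}
|H|\le81\,p^{4\kappa}\min\{p^{-1},\eta^{-2}\}\qquad\text{and}\qquad m_1(\theta)+\sum_{j\in H}m_j(\theta)\ge p^{2a}\,.
\end{equation}
\end{lemma}

\begin{proof}
We omit $\theta$ and write $\Ro(y(d))=(\hat d,e)$. By \ref{b1}, the first two entries of \eqref{eq:block} give $\norm{\hat d-d}\le6r$. Since $\min\{e-d,0\}+d=\min\{e,d\}$, the other entries then give
\[
\norm{\min\{e,d\}}\le9r\,,\qquad\norm{(ce-\To e)_+}\le3r\,,\qquad\bigl|{\textstyle\int}e\,d\gamma-\sigma\bigr|\le6r\,.
\]
Let $Z=\{e>d\}$, $f=e\one_Z\ge0$ and $w=(cf-\To f)_+$. We have $\min\{e,d\}=d\one_Z+(e-f)$, and the two terms have disjoint supports. Using also $\norm{\To-c\operatorname{Id}}\le1$, we find
\begin{equation}\label{eq:four}
\norm{d\one_Z}\le9r\,,\qquad\norm{e-f}\le9r\,,\qquad\norm w\le12r\,,\qquad\bigl|\norm f_1-\sigma\bigr|\le15r\,.
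\end{equation}
As $r\le p^{1/2+4\kappa}=o(\sigma)$, both $\norm f_1$ and $\norm e_1$ equal $(1+o(1))\sigma$. In particular $\sum_jm_j\le2$.

Testing $cf\le\To f+w$ with $f$ and using \eqref{eq:hyper} gives $c\norm f^2\le\norm f_1^{2a}\norm f^{2-2a}+12r\norm f$. Therefore
\[
\norm f\le\max\bigl\{(2/c)^{1/(2a)}\norm f_1,\ 24r/c\bigr\}\le p^{o(1)}\,,
\]
and so $\norm f\le\norm e\le p^{-\kappa}$ for small $p$.

Let $H$ be the set of all $j\ge2$ with $\gamma(Z\cap E_j)>p^{1+2\kappa}$. Each such $j$ contributes at least $p^{2+4\kappa}$ to $\norm{d\one_Z}^2\le81r^2$. This proves the bound on $|H|$.

Split $f=f_0+f_1+f_2$. Here $f_0$ is the part outside $E$, and $f_1$ is the part on the cells with index in $H\cup\{1\}$. The part $f_2$ lives on the intersection $Z_2$ of $Z$ with the remaining cells. Since $d=1$ outside $E$, we have $\gamma(Z\setminus E)\le81r^2$ and thus $\norm{f_0}_1\le9rp^{-\kappa}$. Next,
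\[
0\le f_2\le\Qo f_2+b\,,\qquad\text{where }\Qo\coloneqq c^{-1}\one_{Z_2}\To\one_{Z_2}\text{ and }b\coloneqq c^{-1}\bigl(\To(f_0+f_1)+w\bigr)\,.
\]
By Lemma~\ref{lem:cells}, $\Qo$ has norm at most $p^{o(1)}$ on $L^1$ and at most $p^{a\kappa}$ on $L^2$. It preserves nonnegativity, so we may iterate the inequality $q=\lceil1/(a\kappa)\rceil$ times. As $q$ does not depend on $p$,
\[
\norm{f_2}_1\le\norm{\Qo^qf_2}+\sum_{i=0}^{q-1}\norm{\Qo^ib}_1\le p^{1-\kappa}+p^{o(1)}\norm b_1\,.
\]
Collecting these estimates, we arrive at
\[
p^{1/2+o(1)}\le\norm f_1\le p^{1-\kappa}+p^{-a+o(1)}\bigl(\norm{f_1}_1+\mathcal O(p^{1/2+3\kappa})\bigr)\,.
\]
Since $\kappa\le1/4$ and $a<3\kappa$, this forces $\norm{f_1}_1\ge p^{1/2+a+o(1)}\ge p^{1/2+2a}$ for small $p$. The second inequality in \eqref{eq:few} follows.
\end{proof}

\subsection{Stable reconstructions are spread out}
We use concentration of measure on $\mathrm{SO}(n)$ in the following form; see \cite{GM} and \cite[Chapter 5]{Meckes}. There is an absolute constant $c_0>0$ such that, for $n\ge3$, of any two Borel sets at Frobenius distance at least $\eps$, one has Haar probability at most $2\exp(-c_0n\eps^2)$. The passage from this fact to an almost invariant point follows the method of Gromov and Milman \cite{GM}.

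\begin{lemma}[Almost symmetric reconstruction]\label{lem:sym}
For small $p$ there are $n$ and $\theta\in\mathrm{SO}(n)$ such that $m_1(\theta)=\mathcal O(p^\kappa)$ and
\begin{equation}\label{eq:spread}
\forall H\subseteq\{2,\dots,N\}\colon\quad\sum_{j\in H}m_j(\theta)\le5\eta\sqrt{|H|}+\frac{2|H|}{N-1}\,.
\end{equation}
\end{lemma}

\begin{proof}
We keep $p$ and $\eta$ fixed and write $|\cdot|$ for the Euclidean norm on $\R^N$. Let $\theta$ and $\theta'$ have Frobenius distance less than $\eps$. Their corresponding rotated coordinates are standard Gaussians whose difference has standard deviation less than $\eps$. The cells are defined by finitely many thresholds. Hence
\[
\zeta^2\coloneqq\sum_{j=1}^N\gamma\bigl(E_j(\theta)\mathbin\triangle E_j(\theta')\bigr)
\]
tends to zero with $\eps$, uniformly in $n$, $\theta$ and $\theta'$. We have $\norm{d_\theta-d_{\theta'}}\le\zeta$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:few} give
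\[
|m(\theta)-m(\theta')|\le\norm{e_\theta-e_{\theta'}}+p^{-1/2-\kappa}\zeta\,.
\]
By \ref{b2} we can thus fix $\eps>0$, independently of $n$, such that $|m(\theta)-m(\theta')|\le2\eta$ for all such pairs.

Cover the cube $[0,2]^N$ by finitely many sets of diameter at most $\eta$, say by $k$ sets. Their preimages under $m$ cover $\mathrm{SO}(n)$. So one preimage $G$ has a closure of probability at least $1/k$. (No measurability of $\Ro$ is needed here.) Since $k$ and $\eps$ do not depend on $n$, we can choose $n$ so large that $\{\theta\mid\dist(\theta,G)\ge\eps\}$ has probability less than $1/N!$.

For a permutation $\pi$ of $\{1,\dots,N\}$, let $\pi\theta$ be the matrix whose $j$-th row is row $\pi(j)$ of $\theta$ for $j\le N$. The other rows are kept, except that the last one changes sign if $\pi$ is odd. The map $\theta\mapsto\pi\theta$ preserves Haar measure on $\mathrm{SO}(n)$, and $E_j(\pi\theta)=E_{\pi(j)}(\theta)$. By a union bound, some $\theta$ satisfies $\dist(\pi\theta,G)<\eps$ for all $\pi$. For this $\theta$,
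\begin{equation}\label{eq:orbit}
\forall\pi\colon\quad|m(\pi\theta)-m(\theta)|\le5\eta\,.
\end{equation}

If $\pi(1)=1$, then $d_{\pi\theta}=d_\theta$. Hence $e_{\pi\theta}=e_\theta$ and $m_j(\pi\theta)=m_{\pi(j)}(\theta)$. Averaging \eqref{eq:orbit} over these $\pi$ shows that $(m_j(\theta))_{j\ge2}$ is within $5\eta$ of a constant vector with entries at most $2/(N-1)$. This proves \eqref{eq:spread}.

Now let $\pi$ exchange $1$ and $2$. We pass from $d_\theta$ to $d_{\pi\theta}$ by first lowering the value on $E_2(\theta)$ to zero and then raising the value on $E_1(\theta)$. Along the way \eqref{eq:exact} holds, first with the copy of $\phi$ on $E_1(\theta)$ and then with the copy on $E_2(\theta)$. The data thus follow a curve in $\YY_0$ of length at most $2p^{1+\kappa}$. As in \eqref{eq:chain}, condition \ref{b2} gives $\norm{e_{\pi\theta}-e_\theta}\le\eta+2p^\kappa\le3p^\kappa$. Since $E_1(\pi\theta)=E_2(\theta)$, we get from \eqref{eq:orbit} and \eqref{eq:spread} that
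\[
m_1(\theta)\le5\eta+m_1(\pi\theta)\le5\eta+3p^\kappa+m_2(\theta)\le13p^\kappa+\frac2{N-1}=\mathcal O(p^\kappa)\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:block}]
Take $\theta$ from Lemma~\ref{lem:sym} and then $H$ from Lemma~\ref{lem:few}. The bound on $|H|$ shows that the right side of \eqref{eq:spread} is $\mathcal O(p^{2\kappa})$. So \eqref{eq:few} gives $p^{2a}=\mathcal O(p^\kappa)$. Because $2a<\kappa$, this fails for small $p$.
\end{proof}

\subsection{A single operator for all rates}
\begin{proof}[Proof of Theorem~\ref{thm:low1}]
Let $\Ao_0$ be the orthogonal direct sum of the $\Ao_{a,c}$ over all rational $a,c\in(0,1)$, and let $\Fo_0=\min\{\Ao_0(\cdot),0\}$. Up to null sets, $(\R^{\mathbb N},\gamma)$ is isomorphic to an interval with normalized Lebesgue measure. Hence, for any interval $I$, we can identify the data space with $L^2(I)$ by a unitary map that commutes with $\min\{\cdot,0\}$.

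We first show that, for small $\delta$, no $\Ro$ satisfies the two estimates of the theorem for $\Fo_0$, even if they are required only for signals of norm at most $1/2$. Choose a rational $\kappa\in(0,1/4]$ with
\[
\kappa<s\qquad\text{and}\qquad4\kappa<\rho-\max\{1-2s,(1-s)/2\}\,.
\]
Put $\eta=4K\delta^s$ and $p=\delta/\eta$. Then $p$ is a constant multiple of $\delta^{1-s}$, and $p/\eta$ is a constant multiple of $\delta^{1-2s}$. For small $\delta$ we therefore have
\[
\eta\le p^\kappa\qquad\text{and}\qquad4K\delta^\rho\le p^{4\kappa}\min\{\sqrt p,\,p/\eta\}\,.
\]
Let $a$ and $c$ be as in Proposition~\ref{prop:block}. Restrict the map $y\mapsto4\Ro(y/4)$ to data in the block $(a,c)$, and project its values on that block. Since $\Fo_0$ is positively homogeneous and acts blockwise, the resulting map satisfies \ref{b1} and \ref{b2}. This is impossible. Taking $I=(0,1)$ proves the theorem for $M=0$.

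For $M>0$, split $(0,1)$ into intervals $I$ and $I'$ with $t_0\coloneqq2M|I|^{1/2}\le1/2$. Let $\chi$ and $\chi'$ be their indicator functions, normalized in $L^2$. We add a scalar unknown $t$ and set $\Ao(x,t)\coloneqq\frac12(\Ao_0x+t\chi-t\chi')$. Then $\norm\Ao\le1$ and
\[
\Fo(x,t_0)=M\one_I+\tfrac12\Fo_0(x)-\tfrac12t_0\chi'\,.
\]
Suppose that $\norm{\Fo(z,t)-\Fo(x,t_0)}\le r<M|I'|^{1/2}$. Then $\Ao(z,t)$ is unsaturated on $I'$, so $|t-t_0|\le2r$. It follows that $\norm{\Fo_0(z)-\Fo_0(x)}\le6r$. The signals $(x,t_0)$ with $\norm x\le1/2$ lie in the unit ball. Hence a map satisfying the two estimates for $\Fo$ would yield one for $\Fo_0$ with $K$ replaced by $6K$. This has been excluded.
\end{proof}

The increasingly data-consistent networks of \cite[Example 2.4]{BHHS} allow a small change of the data. The next result determines the worst-case cost of a given residual in terms of the Lipschitz constant of the complete reconstruction map.

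\begin{corollary}[Growth of Lipschitz constants]\label{cor:lip}
Let $L(r)$ be the infimum of the Lipschitz constants of all maps $\Ro$ with $\res(\Ro,0)\le r$. Then $L(r)\le1/(2r^2)$ for every operator \eqref{eq:ip}, and $L(r)\le1/(2r)$ in the linear case. For the operator of Theorem~\ref{thm:low1} we have $L(r)=r^{-2+o(1)}$ as $r\to0$.
\end{corollary}

\begin{proof}
With $\Uo=0$ and exact data, the first inequality in \eqref{eq:energy} gives $\res(\Ro_\al,0)^2\le\al/2$. The upper bounds follow by taking $\al=2r^2$. Suppose that $L(r)<r^{-b}$ for some $0<b<2$ and arbitrarily small $r$. With $\delta=r^{2b}$ we obtain maps with $\stab(\Ro,\delta)\le\delta^{1/2}$ and $\res(\Ro,0)\le\delta^{1/(2b)}$. Since $1/(2b)>1/4$, this contradicts Theorem~\ref{thm:low1}.
\end{proof}

\section{Lower bound for projections on convex sets}\label{sec:conv}
It remains to show that the gain of Theorem~\ref{thm:up2} is not available for general convex sets.

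\begin{theorem}[Lower bound for projections]\label{thm:low2}
There are an isometry $\Ao$ between separable Hilbert spaces and a nonempty closed convex set $C$ such that $\Fo=\pr_C\Ao$ has the following property. Let $0<s<1$, $\rho>(1-s)/2$ and $K>0$. Then, for every sufficiently small $\delta$, no map $\Ro$ satisfies both $\stab(\Ro,\delta)\le K\delta^s$ and $\res(\Ro,0)\le K\delta^\rho$.
\end{theorem}

\begin{proof}
We construct blocks in which a short curve of data forces the reconstruction to follow a long curve of signals.

\emph{Step 1: the convex set.} Let $k\ge16$ be a power of two and $\eps=k^{-2}$. Let $\Gamma\colon[0,k]\to\R^{k+1}$ be the piecewise linear curve that takes the standard basis vectors as its values at $0,1,\dots,k$. Considering equal, adjacent and nonadjacent edges shows that
\begin{equation}\label{eq:curve}
\norm{\Gamma(t)-\Gamma(t')}\ge\tfrac12\min\{|t-t'|,1\}\,.
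\end{equation}
Hence $\Gamma(t)\mapsto t/k$ extends to a $2$-Lipschitz function $\psi\colon\R^{k+1}\to[0,1]$. The map $g\coloneqq\frac15(\psi,\min\{\dist(\cdot,\Gamma),1\})$ is $\frac12$-Lipschitz, and $\norm g\le1$. For $\norm x\le k/8$ put
\[
h(x)\coloneqq\bigl(1+\eps(1-\eps)\norm x^2-\eps\norm{g(x)}^2\bigr)^{1/2}\,,\qquad
v(x)\coloneqq\bigl(\eps x,\sqrt\eps\,g(x),h(x)\bigr)\,.
\]
Let $C_k$ be the closed convex hull of the points $v(x)$. Set $\Ao_kx=(x,0,0)$ and $\Fo_k=\pr_{C_k}\Ao_k$.

Write $\Delta$ for differences between the values at $x'$ and $x$. Since $h\ge1/2$,
\begin{equation}\label{eq:h}
|\Delta h|\le|\Delta(h^2)|\le\eps\,(\norm x+\norm{x'}+1)\norm{\Delta x}\le\tfrac12\sqrt\eps\,\norm{\Delta x}\,.
\end{equation}
The definition of $h$ gives
\[
2\inner{\Ao_kx-v(x)}{v(x')-v(x)}=-\eps(1-\eps)\norm{\Delta x}^2+\eps\norm{\Delta g}^2+|\Delta h|^2\le0\,.
\]
Therefore $\Fo_k(x)=v(x)$ for $\norm x\le k/8$. The first component of $\Fo_k$ is the monotone map $\Ao_k^*\Fo_k$. Comparing along rays shows that its norm is at least $1/(8k)$ outside this ball.

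\emph{Step 2: the estimate in one block.} We claim that for $\Fo_k$ and every $\delta>0$,
\begin{equation}\label{eq:claim}
\res(\Ro,0)\le\frac1{500k}\quad\Longrightarrow\quad\Bigl(1+\frac{20}{k^2\delta}\Bigr)\stab(\Ro,\delta)>\frac14\,.
\end{equation}
Let $z(t)=\Ro\Fo_k(\Gamma(t))$. The first component of $\Fo_k(\Gamma(t))$ has norm at most $1/(16k)$, so the residual bound forces $\norm{z(t)}\le k/8$. The second component then gives $\dist(z(t),\Gamma)\le1/100$ and $|\psi(z(t))-t/k|\le1/100$. Choose $\nu(t)$ with $\norm{z(t)-\Gamma(\nu(t))}\le1/100$. Then $|\nu(t)-t|\le3k/100$, and so $\nu(k)-\nu(0)>k/2$.

By \eqref{eq:h}, the curve $t\mapsto\Fo_k(\Gamma(t))$ has speed at most $5\eps$. If the conclusion of \eqref{eq:claim} failed, then \eqref{eq:chain} would give $\norm{z(t+4)-z(t)}\le1/4$. By \eqref{eq:curve} this implies $|\nu(t+4)-\nu(t)|<1$. Summing gives $\nu(k)-\nu(0)<k/4$, a contradiction.

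\emph{Step 3: the direct sum.} Let $\Ao$ be the direct sum of the $\Ao_{2^j}$ over $j\ge4$. Let $C$ consist of all square summable sequences whose $j$-th block lies in $j^{-1}C_{2^j}$. This set is closed and convex, and it is nonempty because $\norm{v(0)}=1$. The projection on it acts blockwise.

Suppose that $\Ro$ satisfies the two estimates. Fix $\rho'$ with $(1-s)/2<\rho'<\rho$, and choose $k=2^j$ within a factor two of $\delta^{-\rho'}$. Restricting to block $j$ and rescaling by $j$ gives a map $\Ro'$ for $\Fo_k$ with $\stab(\Ro',j\delta)\le jK\delta^s$ and $\res(\Ro',0)\le jK\delta^\rho$. For small $\delta$ the latter is at most $1/(500k)$. Now \eqref{eq:claim} yields $jK\delta^s+20K\delta^{s-1}k^{-2}>1/4$. The left side tends to zero with $\delta$, which completes the proof.
\end{proof}

Theorem~\ref{thm:main} follows from Example~\ref{ex:lin} and Theorems~\ref{thm:up1}, \ref{thm:up2}, \ref{thm:low1} and \ref{thm:low2}.

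\section{Conclusion}
We determined which H\"older rates of stability and data consistency can be guaranteed together on bounded signals when a linear operator is followed by a saturation or by a convex projection. In both classes the best common exponent is $1/3$, compared with $1/2$ for linear problems. The two classes differ for $s<1/3$, where the pointwise nature of saturation permits a smaller residual. The optimal rates are compatible with convergence to a learned right inverse. No choice of network improves them in the worst case, since the lower bounds cover arbitrary maps. Particular operators may allow better rates, and the exact trade-off for the saturated Radon transform is not settled here.

\end{document}
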